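# Sketching Meets Pointer Chasing: The Optimal Number of Rounds for Regression Beyond Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterative sketching solves least squares to any precision with logarithmically many small sketches. We determine how far this extends. For $\ell_p$ regression in dimension $d$, with $2\le p\le\infty$ and sketches of $m\ge d$ rows per round, the number of rounds needed for an $\alpha$-approximation ($\alpha\ge 60$) is

$$\widetilde\Theta\Big(1+\big(d/(\alpha^2m^{2/p})\big)^{1/3}\Big).$$

The upper bound comes from a new method, the *cumulative Hessian sketch*, which reaches arbitrary precision for every finite $p$. The lower bound is unconditional and does not restrict how the sketches are chosen or used. It also shows that linear programming, logistic regression and high-precision $\ell_1$ regression require $\widetilde\Omega(d^{1/3})$ passes over the data with *any polynomial amount of memory*. The logarithmic round complexity of least squares therefore cannot be extended to general convex losses.

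## 1 Introduction

When a data set is too large for one memory, the main cost of an algorithm is often the number of times it returns to the data. Iterative sketching makes this number very small for least squares. The iterative Hessian sketch (Pilanci and Wainwright, 2016), dual random projection (Zhang et al., 2014) and the primal-dual sketch of Wang, Lee, Mahdavi, Kolar and Srebro (2016) all recover the optimum from a few small subproblems. Their descendants have close to optimal running times (Dereziński and Sidford, 2026). Wang et al. (2016) close by proposing extensions to other losses and to distributed optimization.

Such extensions have been only partly successful. For $\ell_p$ regression with $1<p\le2$, polylogarithmically many sketches of $\widetilde{\mathcal O}(d)$ rows still suffice (Jambulapati et al., 2024). For $p>2$, one can use a sketch of about $d^{p/2}$ rows (Cohen and Peng, 2015), accept a polynomial approximation factor (Woodruff and Yasuda, 2022), or solve about $d^{(p-2)/(3p-2)}$ least squares problems in sequence (Jambulapati et al., 2022). Linear programming takes $\widetilde{\mathcal O}(\sqrt d)$ iterations (Lee and Sidford, 2014). Are these polynomial costs necessary?

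Existing lower bounds do not settle this. Some concern a single sketch (Li et al., 2020) or total communication (Vempala et al., 2020; Ghadiri et al., 2024). Others restrict the algorithm to an oracle or to a linear span (Nemirovski, 1994; Arjevani and Shamir, 2015; Carmon et al., 2020; Dereziński et al., 2026). Unrestricted pass lower bounds are known for linear programs (Assadi, Karpov and Zhang, 2019) and weighted cuts (Assadi, Chen and Khanna, 2019). To give polynomially many passes, they need exponentially many constraints or exponentially large numbers.

In this paper we make three contributions. First, we give an algorithm for $\ell_p$ regression whose approximation factor $\alpha$, number of rounds $T$ and sketch size $m$ satisfy

$$\alpha\cdot T^{3/2}\cdot m^{1/p}\approx\sqrt d .$$

At $m=d$ it needs $d^{(p-2)/(3p)}$ rounds, which improves the earlier exponent for every finite $p>2$. Second, we prove that no algorithm beats this trade-off by more than logarithmic factors. Third, we prove what are, to our knowledge, the first polynomial pass lower bounds for linear programming and logistic regression that hold against any polynomial memory on inputs of polynomial size and magnitude.

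**Organization** Section 2 defines the model and presents the algorithm. Section 3 constructs the hard instances. Section 4 states the guarantees and compares them with earlier work. Section 5 discusses what remains open. Proofs are in Appendix A.

**Notation** Vectors and matrices are bold. The data are $\mathbf X\in\mathbb R^{n\times d}$, with rows $\mathbf x_i$, and $\mathbf y\in\mathbb R^n$. Throughout, $d\ge2$. The letter $p$ is the exponent of the norm, and $1/\infty=0$. The letters $c,C,c_1,C_1,\dots$ denote positive constants. The notation $\widetilde{\mathcal O},\widetilde\Omega,\widetilde\Theta$ hides powers of $\log(nd)$. We write

$$D=D(d,m,p,\alpha)=\left(\frac{d}{\alpha^2m^{2/p}}\right)^{1/3}.$$

## 2 Iterative Sketching as a Communication Process

Consider the problem

$$\mathrm{OPT}=\min_{\mathbf w\in\mathbb R^d}\|\mathbf X\mathbf w-\mathbf y\|_p. \tag{2.1}$$

An $\alpha$-approximation is a vector whose objective is at most $\alpha\cdot\mathrm{OPT}$.

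**Definition 2.1.** *The data rows are divided between two sites. An iterative sketching algorithm of size $m$ proceeds in rounds. In each round a solver broadcasts an arbitrary message. Each site replies with at most $m$ of its rows and at most $m$ words of $\mathcal O(\log(nd))$ bits. A reply may be any function of the site's data and the broadcasts so far. Computation and shared randomness are free.*

The definition covers every streaming algorithm whose memory holds $m$ rows and $m$ words. One pass takes two rounds, in which the sites hand over the memory state. In particular, it covers every streaming algorithm with $m$ bits of memory.

For least squares, a sketch of the Hessian approximates the objective everywhere. For $p>2$ the Hessian varies from point to point, and a small sketch can miss the rows that dominate at the next iterate. Our algorithm keeps each Hessian sketch as a *constraint* on all later iterates.

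### 2.1 Cumulative Hessian Sketch

Let $2\le p<\infty$. We treat the more general problem

$$\min_{\mathbf z\in\mathcal Z}\|\mathbf A\mathbf z\|_p,$$

where $\mathcal Z$ is a convex set known to the solver and $\mathbf A\mathcal Z$ is closed. Problem (2.1) is the case $\mathbf A=[\mathbf X,\mathbf y]$, $\mathcal Z=\{(\mathbf w,-1)\}$. The extra column affects only constants, so we write $d$ for the number of columns of $\mathbf A$. Site $j\in\{1,2\}$ holds a submatrix $\mathbf A_j$ with $n_j$ rows $\mathbf a_i$. Sums over $i$ in this section run over one site.

**Quadratic sketches.** For any weights $\omega_i\ge0$ there are weights $\widetilde\omega_i\ge0$, only $\mathcal O(d\log d)$ of them nonzero, with

$$\sum_i\omega_i(\mathbf a_i^\top\mathbf z)^2\le\sum_i\widetilde\omega_i(\mathbf a_i^\top\mathbf z)^2\le4\sum_i\omega_i(\mathbf a_i^\top\mathbf z)^2\qquad\text{for all }\mathbf z. \tag{2.2}$$

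This is leverage score sampling (Spielman and Srivastava, 2011). Sample with accuracy $1\pm\frac13$ and probabilities at least $1/n$, multiply by $\frac32$, and round the weights up to powers of two. The site can check (2.2) and resample if it fails. When all $\omega_i\in[\frac1{2n},2]$, each $\widetilde\omega_i$ fits in one word.

**The initial sample.** By Lewis (1978), there are $\lambda_i\ge0$ with $\sum_i\lambda_i\le d$ and

$$(\mathbf a_i^\top\mathbf z)^2\le\lambda_i^{2/p}\sum_{i'}\lambda_{i'}^{1-2/p}(\mathbf a_{i'}^\top\mathbf z)^2\qquad\text{for all } i,\mathbf z.$$

Choose a probability vector $\mu$ whose entries are positive multiples of $1/(2n_j)$ and satisfy $\mu_i\ge\lambda_i/(2d)$. This is possible because $\sum_i(\lfloor n_j\lambda_i/d\rfloor+1)\le2n_j$. Set

$$\varphi_i(\mathbf z)=\mu_i^{-1/p}\mathbf a_i^\top\mathbf z,\qquad\|\mathbf z\|_{\mu,j}^2=\mathbb E_{i\sim\mu}\,\varphi_i(\mathbf z)^2 .$$

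Then $\|\mathbf A_j\mathbf z\|_p^p=\mathbb E_{i\sim\mu}|\varphi_i(\mathbf z)|^p$. The inequalities of Jensen and Lewis give

$$\|\mathbf z\|_{\mu,j}\le\|\mathbf A_j\mathbf z\|_p\le\max_i|\varphi_i(\mathbf z)|\le\sqrt{2d}\,\|\mathbf z\|_{\mu,j}. \tag{2.3}$$

The site draws $i_1,\dots,i_k$ independently from $\mu$ and defines

$$\|\mathbf z\|_{S,j}=\Big(\frac1k\sum_{l=1}^k|\varphi_{i_l}(\mathbf z)|^p\Big)^{1/p}.$$

It also forms a quadratic sketch of $\|\mathbf z\|_{\mu,j}^2$. Let $\|\mathbf z\|_H^2$ be the sum of these sketches over the two sites. By (2.2) and (2.3),

$$\|\mathbf z\|_{\mu,j}\le\|\mathbf z\|_H,\qquad\tfrac13\|\mathbf z\|_H\le\|\mathbf A\mathbf z\|_p\le\sqrt{2d}\,\|\mathbf z\|_H. \tag{2.4}$$

**Hessian sketches.** For a point $\mathbf v$, let $Q_{j,\mathbf v}(\mathbf z)^2$ be a quadratic sketch with the weights

$$\omega_i=\big(|\mathbf a_i^\top\mathbf v|/\|\mathbf A_j\mathbf v\|_p\big)^{p-2}+1/n .$$

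The first term is omitted if $\mathbf A_j\mathbf v=\mathbf 0$. Hölder's inequality gives $\sum_i\omega_i(\mathbf a_i^\top\mathbf z)^2\le2\|\mathbf A_j\mathbf z\|_p^2$. This and the Cauchy–Schwarz inequality give, respectively,

$$Q_{j,\mathbf v}(\mathbf z)\le3\|\mathbf A_j\mathbf z\|_p,\qquad\sum_i|\mathbf a_i^\top\mathbf v|^{p-1}|\mathbf a_i^\top\mathbf z|\le\|\mathbf A_j\mathbf v\|_p^{p-1}Q_{j,\mathbf v}(\mathbf z). \tag{2.5}$$

In particular, $Q_{j,\mathbf v}(\mathbf v)\ge\|\mathbf A_j\mathbf v\|_p$.

---

**Algorithm 1:** Cumulative Hessian Sketch (CHS).

**Input:** the set $\mathcal Z$, a target value $\tau>0$, an integer $T$.

1. Set $k=mT$, $\eta=C_1\sqrt d\,k^{-1/p}\ln k$ and $\rho=1500+\eta/\sqrt T$, with $C_1$ from Lemma 4.1.
2. Obtain $\|\cdot\|_{S,1}$, $\|\cdot\|_{S,2}$ and $\|\cdot\|_H$ from the sites.
3. Set $\mathbf s=\mathbf 0$ and $\mathcal K=\{\mathbf z\in\mathcal Z:\ \|\mathbf z\|_H\le3\tau,\ \max_j\|\mathbf z\|_{S,j}\le10\tau\}$.
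4. Repeat at most $325T$ times:
   - If $\mathcal K$ is empty, **fail**. Otherwise let $\widehat{\mathbf z}$ minimize $\|\cdot\|_H$ over $\mathcal K$.
   - If $\max_j\|\mathbf A_j\widehat{\mathbf z}\|_p\le\rho\tau$, *accept*: set $\mathbf s\leftarrow\mathbf s+\widehat{\mathbf z}$ and $\mathbf v=\mathbf s$. Otherwise *reject*: set $\mathbf v=\widehat{\mathbf z}$.
   - If $T$ points have been accepted, **return** $\mathbf s/T$.
   - Obtain $Q_{1,\mathbf v}$ and $Q_{2,\mathbf v}$, and set $\mathcal K\leftarrow\{\mathbf z\in\mathcal K:\max_jQ_{j,\mathbf v}(\mathbf z)\le3\tau\}$.
5. **Fail.**

---

Alternating between accepted and rejected steps is the width reduction of Christiano et al. (2011) and Adil et al. (2019). Jambulapati et al. (2022) brought Lewis weights into this line of work. The gain here comes from the initial sample. It controls the bulk of the residual of every iterate, so each rejection forces a long move in $\|\cdot\|_H$.

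## 3 Regression Contains Pointer Chasing

Following a path whose edges alternate between two parties takes many rounds (Nisan and Wigderson, 1993). We encode such a path in a regression problem and use a random projection to fit a very large graph into $d$ dimensions. Along the path, the geometry resembles the construction of Nemirovski (1994). The other paths hide it.

**A switching network.** Let $W=2^\ell$, and label $W$ wires by $\{0,1\}^\ell$. A *block* has $\ell$ stages. Stage $h$ has one switch for each pair of wires that differ only in bit $h$. Switch $e$ exchanges its two wires if its setting $\sigma_e$ is $1$. The network consists of $K$ blocks in sequence, so it has $N=K\ell W/2$ switches. A token starts on wire $0^\ell$. Let $F(\sigma)$ be the first bit of its final wire.

**Dividing the switches between the sites.** For each switch $e$, site $j$ holds a string $\beta^j_e\in\{0,1\}^b$, and

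$$\sigma_e=\langle\beta_e^1,\beta_e^2\rangle\bmod2 .$$

We realize this with commutators, as in Barrington (1989). Attach an auxiliary bit $a$ to the token. At stage $h$, let $e$ be the switch on the token's wire. For each $t=1,\dots,b$, apply the following two maps in the order 1, 2, 1, 2:

1. Flip $a$ if $\beta^1_{e,t}=1$.
2. Flip bit $h$ of the wire if $a\beta^2_{e,t}=1$.

Map $j$ is a permutation of the $2W$ states, and site $j$ knows it. The four maps restore $a$ and add $\beta^1_{e,t}\beta^2_{e,t}$ to bit $h$.

We obtain a layered graph made of $2W$ disjoint paths, each with $L=4b\ell K$ edges. Let $u_0$ be the starting vertex, with wire $0^\ell$ and $a=0$. Call a vertex of the last layer a *target* if the first bit of its wire is $1$. The path from $u_0$ ends at a target exactly when $F(\sigma)=1$.

**The regression problem.** Using shared randomness, give each vertex $u$ an independent uniform vector $\mathbf g_u\in\{\pm d^{-1/2}\}^d$. The data rows $(\mathbf x_i,y_i)$ are

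$$(\mathbf g_u-\mathbf g_{u'},\,0)\ \text{ for each edge }u\to u',\qquad(\mathbf g_{u_0},\,1),\qquad(\mathbf g_u,\,0)\ \text{ for each target }u. \tag{3.1}$$

Each site holds the rows of its own edges, and site 1 holds the rest. There are $n=2WL+W+1\le3WL$ rows and at most $2n$ vertices. Rescaling $\mathbf w$ by $\sqrt d$ makes all entries lie in $\{0,\pm1,\pm2\}$.

## 4 Theoretical Analysis

We first analyze CHS, then prove the matching lower bound, and then turn to other losses.

### 4.1 Analysis of the cumulative Hessian sketch

A sample of fewer than $d^{p/2}$ rows does not preserve the $\ell_p$ norm. The next lemma shows that a Euclidean norm bounds what it misses.

**Lemma 4.1.** *There is a constant $C_1$ such that, for $2\le p<\infty$ and $k\ge3$, with probability at least $0.99$,*

$$\|\mathbf A_j\mathbf z\|_p\le12\|\mathbf z\|_{S,j}+C_1\sqrt d\,k^{-1/p}(\ln k)\,\|\mathbf z\|_{\mu,j}\qquad\text{for all }\mathbf z.$$

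**Proposition 4.2.** *Let $2\le p<\infty$, $m\ge d$ and $\alpha\ge20$. For a large enough constant $C_2$, set*

$$T=\left\lceil C_2\big(p^2+(p\ln n)^{2/3}D\big)\right\rceil,$$

*and suppose $mT\le n$. Then CHS uses $\mathcal O(T\log d)$ rounds. Any point $\mathbf z$ that it returns lies in $\mathcal Z$ and satisfies $\|\mathbf A\mathbf z\|_p\le\alpha\tau/2$. If $\min_{\mathcal Z}\|\mathbf A\mathbf z\|_p\le\tau$, it returns a point with probability at least $0.96$.*

If $mT>n$, the sites simply send all their data in $T$ rounds. Searching over $\tau$ gives the upper bound.

**Theorem 4.3.** *For $2\le p\le\infty$, $m\ge d$ and $\alpha\ge60$, there is an iterative sketching algorithm of size $m$ that finds an $\alpha$-approximation to (2.1), with probability at least $0.96$, in*

$$\mathcal O\big((1+D)\log^4(nd)\big)$$

*rounds.*

As with the iterative Hessian sketch, exact gradients turn a constant factor into arbitrary precision.

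**Corollary 4.4.** *Fix $2\le p<\infty$, and let $m\ge d$ and $0<\epsilon<1/10$. If words may hold real numbers, a $(1+\epsilon)$-approximation can be found with probability at least $0.9$ in*

$$\widetilde{\mathcal O}\Big(\big(1+(d/m^{2/p})^{1/3}\big)\log\tfrac1\epsilon\,\log\log\tfrac1\epsilon\Big)$$

*rounds, where the constant depends on $p$.*

### 4.2 A matching lower bound

The optimum of (3.1) reveals $F(\sigma)$. Set

$$\xi=\sqrt{2(L+1)\ln(400n)/d}.$$

**Lemma 4.5.** *Fix the inputs of both sites.*

- *If $F(\sigma)=1$, then $\|\mathbf X\mathbf w-\mathbf y\|_p\ge(L+2)^{1/p-1}$ for every $\mathbf w$.*
- *If $F(\sigma)=0$, then with probability at least $0.99$ some $\mathbf w^\circ$ satisfies $\|\mathbf X\mathbf w^\circ-\mathbf y\|_\infty\le2\xi$ and $\|\mathbf w^\circ\|_2^2\le(L+1)(1+\xi)$.*

For a tight result, $F$ must stay hard even when the total communication is nearly the size of the whole graph. The classical pointer chasing bounds lose factors polynomial in the path length. We first prove a suitable bound for algorithms that query the switches in batches.

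**Lemma 4.6.** *A deterministic algorithm that makes at most $K/2$ rounds of queries to $\sigma$, and at most $KW/2000$ queries in total, outputs $F(\sigma)$ with probability less than $0.6$ for uniform $\sigma$.*

We transfer this bound with the round-preserving randomized lifting theorem of Chattopadhyay et al. (2021). We state it for the inner product function, whose discrepancy is at most $2^{-b/2}$.

**Lemma 4.7** (Chattopadhyay et al., 2021). *There is a constant $c_1\ge1$ such that the following holds for $N\ge2$ and $b\ge c_1\log_2N$. Consider a public-coin two-party protocol on inputs $\beta^1,\beta^2\in(\{0,1\}^b)^N$ with $r$ messages and $B\le2bN$ bits in total. Then there is a randomized algorithm that makes at most $c_1r$ rounds of queries to $\sigma\in\{0,1\}^N$, and at most $c_1(B/b+1)$ queries in total. For every $\sigma$, its output is within total variation distance $2^{-b/c_1}$ of the protocol's transcript on a uniformly random input whose inner products are $\sigma$.*

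**Theorem 4.8.** *Let $2\le p\le\infty$, $m\ge2$ and $\alpha\ge1$. Suppose an iterative sketching algorithm of size $m$ uses at most $T$ rounds. Suppose it finds an $\alpha$-approximation to (2.1), with probability at least $2/3$, on every input with $n=\mathcal O(md^{1/3})$ rows and entries in $\{0,\pm1,\pm2\}$. Then*

$$T+1\ \ge\ \frac{c\,D}{\log^3(md)}.$$

**Remark.** We note three consequences.

- Theorems 4.3 and 4.8 agree up to logarithmic factors for all $p\ge2$, $m\ge d$ and $\alpha\ge60$.
- A constant factor in polylogarithmically many rounds requires $m=\widetilde\Omega(d^{p/2})$ for fixed $p$. A single sketch of about that size already suffices.
- The theorem applies to dense linear sketches in finite precision, with $md$ in place of $m$. This weakens the bound by about $d^{2/(3p)}$, and not at all when $p=\infty$.

### 4.3 Linear programming and other losses

For $p=\infty$ the memory enters the lower bound only through its logarithm. The same holds for several standard problems.

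**Corollary 4.9.** *Let $S\ge d$. Consider randomized streaming algorithms with $S$ bits of memory that succeed with probability at least $2/3$ on all inputs with $n=\mathcal O(Sd^{1/3})$ rows. Each of the following tasks requires at least $c\,d^{1/3}/\log^3S-1$ passes.*

1. ***Linear programming.*** *Decide the feasibility of linear inequalities in $d$ variables with integer coefficients of size $\mathcal O(d^{1/3})$. The bound holds under the promise that either some point has slack at least $1$ in every inequality, or every point violates some inequality by at least $1$.*
2. ***$\ell_1$ regression.*** *Find a $(1+1/n)$-approximation.*

*The following task requires at least $c\min\{R^{2/3},d^{1/3}\}/\log^3S-1$ passes.*

3. ***Logistic regression.*** *Given $\mathbf a_i\in\mathbb R^{d+1}$ with $\|\mathbf a_i\|_2\le1$, minimize $\sum_i\ln(1+e^{-\mathbf a_i^\top\mathbf w})$ over $\|\mathbf w\|_2\le R$ to additive error $1/2$.*

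**Remark.**

- Suppose each iteration of a method is a pass that computes gradients, Hessians, sketches, or derivative tensors of any fixed order, to polynomially many bits. Then $S=\mathrm{poly}(d)$ and the corollary applies. No such method solves these problems in $d^{1/3-\Omega(1)}\,\mathrm{polylog}(nR/\epsilon)$ iterations. This includes all such variants of the Newton sketch (Pilanci and Wainwright, 2017).
- The exponent in $R^{2/3}$ is the one attained by ball acceleration (Carmon et al., 2020), whose optimality was proved there in an oracle model.

### 4.4 Comparison of round complexities

Table 1 compares the methods for fixed $p>2$, without logarithmic factors. It counts a least squares solve as one round of size $d$.

| Approach | Sketch size | Approximation | Rounds |
|---|---|---|---|
| Cohen and Peng (2015) | $d^{p/2}$ | constant | $1$ |
| Woodruff and Yasuda (2022) | $m$ | $\sqrt d/m^{1/p}$ | $1$ |
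| Adil et al. (2019) | $d$ | $1+\epsilon$ | $n^{(p-2)/(3p-2)}$ |
| Jambulapati et al. (2022) | $d$ | $1+\epsilon$ | $d^{(p-2)/(3p-2)}$ |
| CHS with refinement | $d$ | $1+\epsilon$ | $d^{(p-2)/(3p)}$ |
| CHS, and the lower bound | $m$ | $\alpha$ | $\big(d/(\alpha^2m^{2/p})\big)^{1/3}$ |

Table 1: Rounds for $\ell_p$ regression. For $p=4$ and $m=d$, the count falls from $d^{1/5}$ to the optimal $d^{1/6}$.

## 5 Conclusion and Discussion

We determined the trade-off between rounds, sketch size and approximation factor for $\ell_p$ regression with $p\ge2$. We also showed that linear programming and logistic regression need polynomially many passes, however large the polynomial memory.

Three questions remain open here. For linear programming to high precision we prove only the lower bound $d^{1/3}$, while the best published upper bound we know is $\sqrt d$. For finite $p$, our bounds are tight when size is counted in rows, and a factor $d$ in size separates them when it is counted in bits. Finally, CHS stores every sketch it receives, and we have not optimized the solver's memory or running time.

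## A Appendix

### A.1 Proof of Lemma 4.1

*Proof.* We use the Gaussian perturbation argument for margin bounds (Langford and Shawe-Taylor, 2002). Work modulo the kernel of $\mathbf A_j$, with the Euclidean norm $\sqrt{2d}\,\|\cdot\|_{\mu,j}$. By (2.3), each $\varphi_i$ is a linear functional of norm at most $1$. By homogeneity it suffices to treat unit vectors $\mathbf z$. Let $\widehat\mu$ be the empirical distribution of the sample.

Let $J=\lceil\log_2k\rceil+1$, and fix $t\in\{2^{-2},\dots,2^{-J}\}$. Put

$$\varsigma^2=\frac{t^2}{16\ln k},\qquad f(\boldsymbol\theta,i)=\mathbf 1\{|\varphi_i(\boldsymbol\theta)|>3t/2\},\qquad G(\boldsymbol\theta)=k\big(\tfrac12\mathbb E_\mu f-\mathbb E_{\widehat\mu}f\big).$$

For fixed $\boldsymbol\theta$ we have $\mathbb E_\mu e^{-f}=1-(1-e^{-1})\mathbb E_\mu f\le e^{-\mathbb E_\mu f/2}$. So $e^{G(\boldsymbol\theta)}$ has expectation at most $1$ over the sample. By Markov's inequality and a union bound, with probability at least $0.99$,

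$$\mathbb E_{\boldsymbol\theta\sim\mathcal N(\mathbf 0,\varsigma^2\mathbf I)}\,e^{G(\boldsymbol\theta)}\le100J$$

for all these $t$. Assume this event.

The relative entropy of $\mathcal N(\mathbf z,\varsigma^2\mathbf I)$ with respect to $\mathcal N(\mathbf 0,\varsigma^2\mathbf I)$ is $8(\ln k)/t^2$. The Donsker–Varadhan inequality therefore gives, for every unit $\mathbf z$,

$$\mathbb E_{\boldsymbol\theta\sim\mathcal N(\mathbf z,\varsigma^2\mathbf I)}\,G(\boldsymbol\theta)\le8(\ln k)/t^2+\ln(100J).$$

Under this law, $|\varphi_i(\boldsymbol\theta)-\varphi_i(\mathbf z)|\ge t/2$ has probability at most $2/k^2\le1/k$. Hence

$$\tfrac12\mathbf 1\{|\varphi_i(\mathbf z)|>2t\}\le\mathbb E_{\boldsymbol\theta}f(\boldsymbol\theta,i)\le\mathbf 1\{|\varphi_i(\mathbf z)|>t\}+1/k .$$

Combining the last two displays,

$$\mu\{|\varphi_i(\mathbf z)|>2t\}\le4\,\widehat\mu\{|\varphi_i(\mathbf z)|>t\}+\frac{C\ln k}{kt^2}.$$

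The intervals $(2t,4t]$ cover $(1/k,1]$. Also $\sum_tt^p\mathbf 1\{t<x\}\le2x^p$ for $x\ge0$, and $t^{p-2}\le1$. Therefore

$$\|\mathbf A_j\mathbf z\|_p^p\le k^{-p}+\sum_t(4t)^p\,\mu\{|\varphi_i(\mathbf z)|>2t\}\le4^p\Big(8\|\mathbf z\|_{S,j}^p+\frac{C'\ln^2k}{k}\Big).$$

Taking $p$-th roots and using $p\ge2$ completes the proof. $\square$

### A.2 Proof of Proposition 4.2

*Proof.* Scale so that $\tau=1$. Sending the initial sample takes $\mathcal O(T)$ rounds. Each iteration takes $\mathcal O(\log d)$ rounds because $m\ge d$.

*Quality of the output.* The output is an average of points of $\mathcal Z$, so it lies in $\mathcal Z$. For real $r,x$,

$$|r+x|^p\le|r|^p+2p|r|^{p-1}|x|+\big((p+1)|x|\big)^p. \tag{A.1}$$

If $|x|\le|r|/p$, this follows from $e^u\le1+2u$ on $[0,1]$. Otherwise $|r+x|\le(p+1)|x|$.

Fix $j$. Let $\mathbf s_t$ be the sum of the first $t$ accepted points, and put $Y_t=\|\mathbf A_j\mathbf s_t\|_p$ and $\kappa=(p+1)\rho$. The next accepted point $\widehat{\mathbf z}$ satisfies $\|\mathbf A_j\widehat{\mathbf z}\|_p\le\rho$. For $t\ge1$ it also satisfies $Q_{j,\mathbf s_t}(\widehat{\mathbf z})\le3$. By (A.1) and (2.5),

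$$Y_{t+1}^p\le Y_t^p+6pY_t^{p-1}+\kappa^p\le(Y_t+6)^p+\kappa^p .$$

This also holds for $t=0$, where $Y_0=0$. Induction with the triangle inequality in $\ell_p^2$ gives $Y_t\le6t+\kappa t^{1/p}$. Thus

$$\|\mathbf A\mathbf s_T/T\|_p\le\sqrt2\,\big(6+\kappa T^{1/p-1}\big).$$

Since $k=mT\le n$ and $p\ge2$,

$$\kappa T^{1/p-1}\le\frac{1500(p+1)}{\sqrt T}+\frac{C_1(p+1)\sqrt d\,\ln n}{m^{1/p}\,T^{3/2}}\le\frac\alpha{20}$$

when $C_2$ is large. Finally, $\sqrt2(6+\alpha/20)\le\alpha/2$ for $\alpha\ge20$.

*Termination.* Fix $\mathbf z^*\in\mathcal Z$ with $\|\mathbf A\mathbf z^*\|_p\le1$. Since $\mathbb E\|\mathbf z^*\|_{S,j}^p\le1$, the event $\|\mathbf z^*\|_{S,j}\le10$ has probability at least $0.99$. With probability at least $0.96$, this event and that of Lemma 4.1 hold at both sites. Then (2.4) and (2.5) show that $\mathbf z^*$ always belongs to $\mathcal K$.

Let $\mathbf z,\mathbf z'$ be consecutive iterates. The point $\mathbf z$ minimizes a Euclidean seminorm over a convex set containing $\mathbf z'$, so

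$$\|\mathbf z'\|_H^2\ge\|\mathbf z\|_H^2+\|\mathbf z-\mathbf z'\|_H^2 .$$

Suppose $\mathbf z$ was rejected because of site $j$. Then $Q_{j,\mathbf z}(\mathbf z)>\rho$ and $Q_{j,\mathbf z}(\mathbf z')\le3$. Also $\|\mathbf z-\mathbf z'\|_{S,j}\le20$. By (2.5), Lemma 4.1 and (2.4),

$$\rho-3<Q_{j,\mathbf z}(\mathbf z-\mathbf z')\le3\big(240+\eta\|\mathbf z-\mathbf z'\|_H\big).$$

Since $\rho\ge1500$, this gives $\|\mathbf z-\mathbf z'\|_H\ge\rho/(6\eta)\ge1/(6\sqrt T)$.

The squared norm of the iterates never decreases and never exceeds $9$. So there are at most $324T$ rejections, and $T$ points are accepted within $325T$ iterations. $\square$

### A.3 Proof of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3.* Assume $n\ge8$, since otherwise the sites can send everything. Replace $p$ by $\min\{p,\ln n\}$. This changes norms by a factor at most $e$ and does not decrease $m^{1/p}$. So it suffices to obtain the factor $\alpha/3\ge20$ for the new exponent.

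The solver obtains $\|\cdot\|_H$ and computes $h=\min_{\mathcal Z}\|\mathbf z\|_H$. By (2.4), $h/3\le\mathrm{OPT}\le\sqrt{2d}\,h$. If $h=0$, the minimizer is optimal.

Otherwise run CHS with $\tau=2^lh/3$ for $l=0,\dots,\lceil\log_2(3\sqrt{2d})\rceil$, and return the first output. One of these values lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$, so Proposition 4.2 gives the approximation factor and the success probability. The total is $\mathcal O(T\log^2d)$ rounds, with $T=\mathcal O((1+D)\log^2n)$. $\square$

*Proof of Corollary 4.4.* We use the iterative refinement of Adil et al. (2019). Let $P(\mathbf w)=\|\mathbf X\mathbf w-\mathbf y\|_p^p$, with minimizer $\mathbf w^*$. At a point $\mathbf w$ with residual $\mathbf r$, put

$$E(\boldsymbol\Delta)=\sum_i|r_i|^{p-2}(\mathbf x_i^\top\boldsymbol\Delta)^2+\|\mathbf X\boldsymbol\Delta\|_p^p .$$

There are constants $0<c_p\le1\le C_p$ with

$$c_pE(\boldsymbol\Delta)\le P(\mathbf w+\boldsymbol\Delta)-P(\mathbf w)-\nabla P(\mathbf w)^\top\boldsymbol\Delta\le C_pE(\boldsymbol\Delta). \tag{A.2}$$

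Indeed, the ratio of $|1+x|^p-1-px$ to $x^2+|x|^p$ is continuous and positive for $x\ne0$. It has positive finite limits at $0$ and $\pm\infty$. Homogeneity then gives (A.2) row by row.

We maintain $\nu$ with $P(\mathbf w)-P(\mathbf w^*)\le2\nu$. In one step, the sites send the gradient and a quadratic sketch $\widetilde E$ of the first term of $E$. The solver sets

$$\mathcal Z=\{\boldsymbol\Delta:\ \nabla P(\mathbf w)^\top\boldsymbol\Delta=-\nu,\ \widetilde E(\boldsymbol\Delta)\le4\nu/c_p\},\qquad\tau=(\nu/c_p)^{1/p}.$$

It runs CHS with $\mathbf A=\mathbf X$ and $\alpha=20$, repeating $\mathcal O(\log(1/\delta))$ times independently.

If a run returns $\boldsymbol\Delta$, then $E(\boldsymbol\Delta)\le(4+10^p)\nu/c_p$. Let $\theta=c_p/(2C_p(4+10^p))$. Since $E(\theta\boldsymbol\Delta)\le\theta^2E(\boldsymbol\Delta)$, moving to $\mathbf w+\theta\boldsymbol\Delta$ decreases $P$ by at least $\theta\nu/2$. So there are at most $4/\theta$ such moves for each value of $\nu$.

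If all runs fail, we halve $\nu$. To see that this is safe, suppose $P(\mathbf w)-P(\mathbf w^*)\ge\nu$. Let $\boldsymbol\Delta^*=\mathbf w^*-\mathbf w$ and $\Gamma=-\nabla P(\mathbf w)^\top\boldsymbol\Delta^*$. By (A.2), $\Gamma\ge\nu+c_pE(\boldsymbol\Delta^*)$. Hence the point $(\nu/\Gamma)\boldsymbol\Delta^*$ has $E\le\nu/c_p$. It lies in $\mathcal Z$ and has objective at most $\tau$. So all runs fail with probability at most $\delta$.

Start from a $60$-approximation $\mathbf w_0$ with $\nu=P(\mathbf w_0)/2$. Stop when $2\nu\le\epsilon P(\mathbf w_0)/60^p$. This takes $\mathcal O_p(\log(1/\epsilon))$ steps, so $\delta$ of order $1/\log(1/\epsilon)$ suffices. $\square$

### A.4 Proof of Lemma 4.5

*Proof.* Let $u_0,\dots,u_L$ be the path from $u_0$. For every $\mathbf w$,

$$(1-\mathbf g_{u_0}^\top\mathbf w)+\sum_{t=1}^L(\mathbf g_{u_{t-1}}-\mathbf g_{u_t})^\top\mathbf w+\mathbf g_{u_L}^\top\mathbf w=1 .$$

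If $u_L$ is a target, these $L+2$ terms are, up to sign, residuals of distinct rows. Hölder's inequality gives the first claim.

Otherwise let $\mathbf w^\circ=\sum_{t=0}^L\mathbf g_{u_t}$, and let $\chi(u)$ indicate that $u$ is on the path. Conditionally on $\mathbf g_u$, the difference $\mathbf g_u^\top\mathbf w^\circ-\chi(u)$ is a sum of at most $d(L+1)$ independent terms $\pm1/d$. By Hoeffding's inequality, its absolute value exceeds $\xi$ with probability at most $1/(200n)$. With probability at least $0.99$ this happens at no vertex.

The paths are disjoint, so $\chi$ agrees at the two ends of every edge. It equals $1$ at $u_0$ and $0$ at every target. Hence every residual is at most $2\xi$ in absolute value. Finally, $\|\mathbf w^\circ\|_2^2=\sum_t\mathbf g_{u_t}^\top\mathbf w^\circ\le(L+1)(1+\xi)$. $\square$

### A.5 Proof of Lemma 4.6

*Proof.* Let $q\le KW/2000$ bound the number of queries. Within a block, each entry wire is joined to each exit wire by exactly one route. This route visits $\ell$ switches and prescribes their settings.

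For an entry wire $u$ and a switch $e$ of the same block, let $\pi(u,e)$ be the fraction of the $W$ routes from $u$ that visit $e$. Under any settings exactly two entries visit $e$, so $\sum_u\pi(u,e)=2$.

At a given time, call the entry $u$ *marked* if the sum of $\pi(u,e)$ over the queried switches of its block exceeds $1/10$. At most $20q$ entries are ever marked. From an unmarked entry, at least $9W/10$ routes avoid all queried switches.

Call a block *fresh* if the token enters it on an unmarked wire and visits no queried switch in it. Initially all $K$ blocks are fresh. A block that stops being fresh never becomes fresh again. A *position* is a wire at a given boundary between stages, or at the output.

**Claim.** *Condition on the history of queries and answers up to any round. Let $\zeta$ be a position at or after the exit of block $k$. The probability that the token passes $\zeta$ and one of the blocks $1,\dots,k$ is fresh is at most $10/(9W)$.*

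Given the history, the unqueried switches are independent and uniform. Let $\mathcal E_j$ be the event that no block before $j$ is fresh and the token enters block $j$ on an unmarked wire. It depends only on the blocks before $j$.

Fix those blocks so that $\mathcal E_j$ holds. Each route through block $j$ that avoids the queried switches has probability exactly $1/W$. So block $j$ is the first fresh block with conditional probability at least $9/10$. These events are disjoint for different $j$, which gives

$$\sum_j\Pr[\mathcal E_j]\le10/9 .$$

Now let $j\le k$, and also fix the blocks after $j$. Exactly one exit of block $j$ leads to $\zeta$. Hence

$$\Pr[\,j\text{ is the first fresh block and the token passes }\zeta\,]\le\Pr[\mathcal E_j]/W .$$

Summing over $j\le k$ proves the claim.

In each round, *flag* the newly marked entries and the two input positions of each newly queried switch. The flags of a round are determined by the history before it. There are at most $22q$ flags in total.

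Suppose a block stops being fresh in some round. Either it was the first fresh block, or an earlier block was fresh and the token passes one of its new flags. The first case occurs at most once per round, so at most $K/2$ times. By the claim, the expected number of occurrences of the second case is at most

$$22q\cdot\frac{10}{9W}\le\frac K{80}.$$

By Markov's inequality, the probability that no block is fresh at the end is at most $1/40$.

The algorithm's answer is determined by the final history, and it is correct for exactly $W/2$ final wires. By the claim, the probability that it is correct while some block is fresh is at most $5/9$. The success probability is therefore at most $5/9+1/40<0.6$. $\square$

### A.6 Proof of Theorem 4.8

*Proof.* Let $\Lambda=\log(md)$. Let $W$ be the least power of two that is at least $C_3m$, and set

$$b=\lceil10c_1\log_2(Wd)\rceil,\qquad K=\lfloor c_2D/\Lambda^3\rfloor .$$

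We choose $C_3$ large and then $c_2$ small. If $K=0$, the bound follows from $T+1\ge1$.

Otherwise $b,\ell=\mathcal O(\Lambda)$, so $L+2=\mathcal O(c_2D/\Lambda)$. For small $c_2$ we have $L\le d^{1/3}$. Hence $n=\mathcal O(md^{1/3})$, $\ln(400n)=\mathcal O(\Lambda)$, and

$$32\,\alpha^2(3W)^{2/p}(L+2)^3\ln(400n)<d .$$

By the definition of $\xi$, this implies

$$4\alpha(3W)^{1/p}(L+2)\,\xi<1. \tag{A.3}$$

Two parties holding $\beta^1$ and $\beta^2$ form the instance (3.1) and simulate the algorithm. Both can compute the solver's broadcasts from the replies. A row is sent by naming at most two vertices, which takes $\mathcal O(\log n)$ bits.

At the end, each party announces whether the $\ell_p$ norm of the output's residual on its own rows is at most $2\alpha\xi n^{1/p}$. They answer $0$ if both announcements are positive, and $1$ otherwise.

If $F(\sigma)=0$, Lemma 4.5 gives $\mathrm{OPT}\le2\xi n^{1/p}$ with probability at least $0.99$. So they answer $0$ with probability at least $2/3-0.01$.

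If they answer $0$, then (A.3) and $n\le3WL$ show that the residual has norm at most

$$4\alpha\xi n^{1/p}<(L+2)^{1/p-1}.$$

By Lemma 4.5, this cannot happen when $F(\sigma)=1$.

The protocol has $2T+2$ messages. Since $\log(nd)=\mathcal O(b)$, it uses $B\le C_4(T+1)mb$ bits, where $C_4$ does not depend on $C_3$.

Suppose $T+1\le K/(4c_1)$. For large $C_3$ we have $B\le2bN$ and $c_1(B/b+1)\le KW/2000$. Also $N\le W^2d$, so $b\ge c_1\log_2N$, and $2^{-b/c_1}\le0.01$. Lemma 4.7 then gives a randomized query algorithm with at most $K/2$ rounds and at most $KW/2000$ queries. It outputs $F(\sigma)$ with probability at least $2/3-0.02>0.6$ for every $\sigma$.

Fixing its randomness contradicts Lemma 4.6. Hence $T+1>K/(4c_1)$. $\square$

### A.7 Proof of Corollary 4.9

*Proof.* Use the construction of Appendix A.6 with $m=S$, $p=\infty$ and $\alpha=2$. Here $n$ denotes the number of rows of (3.1). Let $\delta=1/(2(L+2))$ and $r_i(\mathbf w)=\mathbf x_i^\top\mathbf w-y_i$. By Lemma 4.5 and (A.3):

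- if $F(\sigma)=0$, then $\max_i|r_i(\mathbf w^\circ)|\le\delta/2$ with probability at least $0.99$;
- if $F(\sigma)=1$, then $\max_i|r_i(\mathbf w)|\ge2\delta$ for every $\mathbf w$.

Each reduction below replaces a row by two rows. It distinguishes the two cases with at most one further bit from each party. The argument of Appendix A.6 then applies unchanged.

*Linear programming.* Rescale so that the data are integers, and take the inequalities $\pm4(L+2)\,r_i(\mathbf w)\le2$. In the first case some point has slack at least $1$ everywhere. In the second case every point violates some inequality by at least $2$.

*$\ell_1$ regression.* Take the $2n$ rows $(\mathbf x_i,y_i\pm\delta)$. The objective is $2\sum_i\max\{|r_i|,\delta\}$. In the first case its minimum is $2n\delta$. A $(1+\frac1{2n})$-approximation exceeds this by at most $\delta$, so it has $\max_i|r_i|\le3\delta/2$. Each party can test this condition, and it fails in the second case.

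*Logistic regression.* Decrease $K$, if necessary, to $\lfloor c_2R^{2/3}/\Lambda^3\rfloor$, which preserves (A.3). As before we may assume $K\ge1$. For small $c_2$ we then have $R\ge17(L+2)^{3/2}\ln(20n)$. Take the $2n$ examples

$$\tfrac13\big((\mathbf 0,\delta)\pm(\mathbf x_i,-y_i)\big),$$

each of norm at most $1$.

In the first case, $(\mathbf w^\circ,1)$ has norm at most $\sqrt{2(L+2)}$ and inner product at least $\delta/6$ with every example. Scaled to norm $R$, all its inner products are at least $\ln(20n)$, so its loss is at most $1/10$. An approximate minimizer $(\mathbf w,w_0)$ therefore has loss at most $0.6<\ln2$. It must have a positive inner product with every example, which each party can test.

Positivity implies $w_0>0$ and $\max_i|r_i(\mathbf w/w_0)|<\delta$. This is impossible in the second case. $\square$
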